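# Ergodicity of adaptive, delayed-acceptance MCMC with continual adaptation, unbounded weights and unbounded support

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive, delayed-acceptance pseudo-marginal algorithm of Sherlock, Golightly and Henderson screens proposals using a nearest-neighbour average of earlier evaluations of an expensive posterior. Its ergodicity was proved under three conditions: adaptation probabilities that tend to zero, bounded weights, and a minorisation over the whole parameter space. We weaken all three without altering the algorithm. The weights need only an integrable envelope. Provided that nearby evaluations are merged, the adaptation probabilities may be arbitrary, both under the minorisation and for random walk proposals on light-tailed targets in $\mathbb R^d$. When these probabilities tend to zero, a geometric drift condition for the ordinary random walk Metropolis kernel can replace the minorisation, and under the schedule used in practice a subgeometric condition is enough. For Gaussian random walk proposals, with any target and any unbiased estimator, ergodicity is equivalent to boundedness in probability. Finally, an example shows that continual adaptation without merging can leave a permanent bias.

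*Keywords:* Delayed-acceptance; surrogate; adaptive MCMC; pseudo-marginal MCMC; diminishing adaptation; containment.

## 1 Introduction

When a likelihood, or an unbiased estimate of it (Andrieu and Roberts, 2009), is costly to compute, delayed acceptance (Christen and Fox, 2005) saves work by first testing each proposal against a cheap surrogate. Sherlock et al. (2017), henceforth SGH, build the surrogate during the run. Expensive evaluations wait in a list, and after the $i$th of them the list is transferred to a KD-tree with probability $p_i$. The surrogate averages the $k$ nearest entries of the tree.

Theorem 1 of SGH states that this algorithm is ergodic if $p_i\to0$, the pseudo-marginal weights are uniformly bounded, and the idealised fixed kernel satisfies a global minorisation. Each hypothesis has a cost. The minorisation excludes random walk proposals whenever the support is unbounded, and the bound on the weights excludes log-normal noise. The experiments of SGH also favour $p_i$ that decrease as slowly as possible. They expected ergodicity to fail in general without $p_i\to0$, although their Theorem 3 allows a transfer after every second evaluation in a variant with exact evaluations on a compact space.

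The general theory of adaptive MCMC rests mainly on diminishing adaptation and containment (Roberts and Rosenthal, 2007). Containment is usually obtained from a drift inequality shared by all of the kernels (Atchadé and Fort, 2010; Bai et al., 2011). Such an inequality is hard to find here, since a poor surrogate can destroy the geometric ergodicity of a delayed-acceptance kernel (Banterle et al., 2019). Cui et al. (2019) prove ergodicity of adaptive delayed acceptance on compact spaces. Abaoubida et al. (2025) adapt the number of particles in a pseudo-marginal sampler, using vanishing adaptation probabilities and a polynomial drift derived from Andrieu and Vihola (2015). Craiu et al. (2015) require bounded jumps and no adaptation outside a compact set, while Chotard (2026) assumes that the chain and its tuning parameters are bounded in probability. To our knowledge, no earlier result covers the algorithm of SGH on $\mathbb R^d$, or its pseudo-marginal version with $p_i\equiv1$.

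Our Theorem 1 contains that of SGH and covers both situations. Two observations drive the proof. First, SGH merge nearby evaluations in order to limit the size of the tree, and this step can take the place of the condition $p_i\to0$. Second, the fixed kernel supplies a spectral inequality that holds for every surrogate. Each transfer costs only a logarithmic term in the resulting estimate, so excursions into the tails can be controlled without a common drift function.

Section 2 recalls the surrogate, and Section 3 gives the algorithm and our results. Section 4 treats two families of targets, and Section 5 discusses scope and related work. The proofs are in Appendix A.

## 2 The KD-tree $k$-nearest neighbour surrogate

Let $\pi$ be a probability density on a Borel set $\Theta\subseteq\mathbb R^d$; it may vanish on part of $\Theta$. The branching structure of the KD-tree affects only the cost of a search. We therefore regard a *tree* $\gamma$ as a finite collection of at least $k$ stored points, each with a total $T\ge0$ and a count $N\ge1$.

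The surrogate $s_\gamma(\theta)$ is the inverse-distance-weighted average of the values $T/N$ at the $k$ stored points nearest to $\theta$. Ties are broken by age, and at a stored point the surrogate equals the stored value.

Fix a merge distance $\epsilon\ge0$. An evaluation $z^*$ made at $\theta^*$ is inserted as follows. If the nearest stored point is at distance less than $\epsilon$, its pair $(T,N)$ becomes $(T+z^*,N+1)$. Otherwise $\theta^*$ is stored with the pair $(z^*,1)$. When evaluations are exact, SGH discard the new value in the first case. Our proofs cover that rule too.

## 3 Adaptive MCMC algorithm

### 3.1 Adaptive, delayed-acceptance, pseudo-marginal algorithm

An expensive evaluation at $\theta$ returns $z=\pi(\theta)w$, where the weight $w\ge0$ is drawn from a law $Q_\theta$ with mean one. Unknown normalising constants cancel throughout, and exact evaluation is the case $w\equiv1$. Write $x=(\theta,w)$ and
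$$m(dx)=d\theta\,Q_\theta(dw),\qquad \tilde\pi(dx)=z\,m(dx),\qquad \mathsf X=\{x:z>0\}.$$
The $\theta$-marginal of $\tilde\pi$ is $\pi$. Fix proposal densities $q,q'$ on $\Theta$, a number $\beta\in(0,1)$ and a sequence $p_i\in[0,1]$.

**Algorithm 1** (SGH). Iteration $n$ starts from $X_{n-1}=x\in\mathsf X$ and the tree $\Gamma_{n-1}=\gamma$.

1. **Fixed kernel**, chosen with probability $\beta$. Draw $\theta^*\sim q(\cdot|\theta)$ and $w^*\sim Q_{\theta^*}$. Accept $x^*$ with probability
$$\alpha=1\wedge\frac{z^*q(\theta|\theta^*)}{z\,q(\theta^*|\theta)}.$$
2. **Delayed-acceptance kernel**, chosen otherwise. Draw $\theta^*\sim q'(\cdot|\theta)$. It passes Stage One with probability $\alpha_1$; if it fails, the iteration ends with nothing changed. If it passes, draw $w^*\sim Q_{\theta^*}$ and accept $x^*$ with probability $\alpha_2$. Here
$$\alpha_1=1\wedge\frac{s_\gamma(\theta^*)q'(\theta|\theta^*)}{s_\gamma(\theta)q'(\theta^*|\theta)},\qquad \alpha_2=1\wedge\frac{z^*s_\gamma(\theta)}{z\,s_\gamma(\theta^*)},$$
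and $\alpha_1=0$ if $s_\gamma(\theta)s_\gamma(\theta^*)=0$.
3. **Adaptation.** If $z^*$ was evaluated, and this was the $i$th evaluation of the run, append $(\theta^*,z^*)$ to a list, initially empty. With probability $p_i$ make a *transfer*: insert the listed pairs into the tree in order and empty the list.

An iteration is *expensive* if $z^*$ is evaluated and *cheap* otherwise. Let $i_n$ count the expensive iterations up to time $n$, and write $X_n=(\theta_n,w_n)$. The algorithm is *ergodic* if, for every $x_0\in\mathsf X$ and every initial tree,
$$\|\mathcal L(X_n)-\tilde\pi\|\to0,\tag{1}$$
where $\|\cdot\|$ is total variation distance. Whenever we prove (1), we also obtain $n^{-1}\sum_{j\le n}f(\theta_j)\to\pi(f)$ in mean square for all bounded measurable $f$.

### 3.2 Theory and guidance

Let $P$ be the ordinary Metropolis–Hastings kernel with target $\pi$ and proposal $q$, and let $\alpha_{MH}$ be its acceptance probability. We call the proposals *Gaussian random walks* if $\Theta=\mathbb R^d$ and $q(\cdot|\theta)$, $q'(\cdot|\theta)$ are Gaussian with mean $\theta$ and fixed, non-singular, possibly different variance matrices.

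**Assumption 1.** For some density $\nu$ and some $\delta>0$, we have $q(\theta^*|\theta)\alpha_{MH}(\theta,\theta^*)\ge\delta\nu(\theta^*)$ whenever $\pi(\theta)>0$.

**Assumption 2.** Some random variable $\overline W\ge0$ with $\mathbb E\overline W<\infty$ satisfies $Q_\theta(w>t)\le\mathbb P(\overline W>t)$ for all $\theta$ and $t$.

**Assumption 3.** The proposals are Gaussian random walks, and for some $a_1>0$ we have $\int q(\theta^*|\theta)\alpha_{MH}(\theta,\theta^*)\,d\theta^*\ge a_1$ whenever $\pi(\theta)>0$.

Assumption 1 is the minorisation of SGH, and Assumption 3 will be used as an alternative to it. Assumption 2 holds if some moment of the weights of order greater than one is bounded in $\theta$. It allows zero weights.

**Theorem 1.** *Suppose that $\epsilon>0$ or $p_i\to0$, and that Assumption 2 holds. Then Algorithm 1 is ergodic in each of the following cases.*

*(a) Assumption 1 holds.*

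*(b) Assumption 3 holds, and there is $b>0$ such that, for every $R$,*
$$\int q(\theta^*|\theta)\,\mathbf 1\{\pi(\theta^*)\ge R\pi(\theta)\}\,d\theta^*\ge b\quad\text{for all sufficiently large }|\theta|.\tag{2}$$

*(c) Assumption 3 holds, and there are $V:\mathbb R^d\to[1,\infty)$, a ball $B$ and constants $\kappa\ge0$, $\lambda_0\in(0,1]$, $b_0\ge0$ such that, $\pi$-almost everywhere,*
$$PV\le(1-\lambda)V+b_0\mathbf 1_B,\qquad \lambda(\theta)=\lambda_0\{1+\log^+(1/\pi(\theta))\}^{-\kappa},\tag{3}$$
*and the adaptation probabilities satisfy*
$$p_i\to0\ \text{ if }\kappa=0,\qquad p_i=o\big(i^{-\kappa/(1+\kappa)}/\log i\big)\ \text{ if }\kappa>0.\tag{4}$$

Theorem 1 of SGH is case (a) with bounded $\overline W$ and $p_i\to0$. When $\epsilon>0$, cases (a) and (b) place no restriction on $(p_i)$.

Conditions (2) and (3) concern only the ordinary kernel $P$. If $\pi$ is positive and continuous and the proposals are Gaussian random walks, case (c) applies with any $p_i\to0$ as soon as $P$ is geometrically ergodic. Indeed, geometric ergodicity gives a geometric drift towards a small set (Meyn and Tweedie, 2009, Chapter 15) and an acceptance rate bounded away from zero (Roberts and Tweedie, 1996, Proposition 5.1), and the small sets of $P$ are bounded (Jarner and Hansen, 2000).

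The next result assumes nothing about the target or the weights.

**Theorem 2.** *Suppose that $\epsilon>0$ or $p_i\to0$, and that the proposals are Gaussian random walks. For given starting values, (1) holds if and only if $(\theta_n)$ is bounded in probability. In particular, Algorithm 1 is ergodic whenever $\pi$ has bounded support.*

The hypothesis "$\epsilon>0$ or $p_i\to0$" cannot be omitted from Theorem 1, even with bounded weights on a compact space.

**Theorem 3.** *Let $\Theta=[0,1]$, and let $\pi$, $q(\cdot|\theta)$ and $q'(\cdot|\theta)$ be uniform. Let $w=1$ for $\theta\le1/2$, and let $w$ be $0$ or $2$ with equal probabilities for $\theta>1/2$. Take $\epsilon=0$, $p_i\equiv1$ and $\theta_0\le1/2$. For every $k$, every $\beta\in(0,1)$ and every initial tree,*
$$\limsup_{n\to\infty}\mathbb P(\theta_n>1/2)\le\frac12-\frac{(1-\beta)\beta^{k+1}}{8e^2\,k!}.$$

The merge distance should therefore be kept positive. Each evaluation may then enter the tree at once if the support is bounded, as in both simulation studies of SGH, or if case (b) applies. For heavier tails, their schedule $p_i=(1+ci)^{-1}$ satisfies (4) for every $c>0$ and every $\kappa$.

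## 4 Examples

In both examples the proposals are Gaussian random walks and $\log w\sim N(-\sigma^2(\theta)/2,\sigma^2(\theta))$, with $\sigma^2$ positive and bounded. Assumption 2 holds, but the weights are unbounded and Assumption 1 fails.

### 4.1 Gaussian prior

Let the prior be $N(0,\Sigma)$ and let the log-likelihood be Lipschitz, as in logistic regression. For $|y|\le1$,
$$\log\pi(\theta+y)-\log\pi(\theta)\ge-y^\top\Sigma^{-1}\theta-\text{constant}.$$
As $|\theta|\to\infty$, the right side tends to infinity uniformly over those $|y|\le1$ with $-y^\top\Sigma^{-1}\theta\ge|\Sigma^{-1}\theta|/2$. The proposal probability of this set is bounded below. This gives (2) and, since $\pi$ is positive and continuous, Assumption 3. With $\epsilon>0$ the algorithm is ergodic for every sequence $(p_i)$.

### 4.2 Exponential and stretched-exponential tails

Let $\pi(\theta)\propto\exp\{-(1+|\theta|^2)^{\rho/2}\}$ with $0<\rho\le1$. Assumption 3 holds because $\log\pi$ is Lipschitz. Take $V\propto\pi^{-1/2}$ and let $Y$ be the proposed increment. Then
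$$PV(\theta)/V(\theta)-1=\mathbb E\,\psi\big(\log\pi(\theta+Y)-\log\pi(\theta)\big),\qquad\psi(t)=(1\wedge e^t)(e^{-t/2}-1).$$
The function $\psi$ is bounded and Lipschitz, and $\psi(t)+\psi(-t)=-(1-e^{-|t|/2})^2$. A Taylor expansion on $\{|Y|\le|\theta|/2\}$ and the symmetry of $Y$ give, for large $|\theta|$ and some $c>0$,
$$PV/V-1=-\tfrac12\mathbb E\big(1-e^{-|Y^\top\nabla\log\pi(\theta)|/2}\big)^2+O(|\theta|^{\rho-2})\le-c|\theta|^{2\rho-2}.$$
Thus (3) holds with $\kappa=2(1-\rho)/\rho$. The algorithm is ergodic for every $p_i\to0$ when $\rho=1$, and under the schedule of SGH for every $\rho\in(0,1]$.

## 5 Discussion

We have shown that the algorithm of SGH remains valid with unbounded weights, on unbounded spaces, and often with adaptation after every expensive evaluation. Theorem 1 does not treat random walks on targets with polynomial tails, weights with no integrable envelope, or exponential tails with non-vanishing $p_i$. In these cases Theorem 2 reduces the question to boundedness in probability. We do not know whether the exponent in (4) is sharp, and we have not obtained rates of convergence.

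Several of our tools are established ones. Comparison with a frozen chain is due to Roberts and Rosenthal (2007), and boundedness in probability is the route to containment in Craiu et al. (2015) and Chotard (2026). Negative powers of the target are standard drift functions (Roberts and Tweedie, 1996; Jarner and Hansen, 2000). Andrieu and Vihola (2015) extend them to pseudo-marginal chains, and also compare Dirichlet forms with those of the exact kernel. The benefits of a fixed mixture component appear in Bai et al. (2011), Vihola (2011) and Lee and Łatuszyński (2014). Our passage from a drift inequality to a spectral one follows the idea of Bakry et al. (2008), and the use of volume growth in Lemma 6 is in the spirit of Sturm (1993).

### 5.1 Other surrogates

When $p_i\to0$, our proofs use no property of $s_\gamma$ beyond measurability and non-negativity. Theorems 1 and 2 then hold for any surrogate refitted at the transfer times, such as a Gaussian process, however inaccurate it is. The local approximation methods of Conrad et al. (2016) and Davis et al. (2022) omit the second stage and so need fewer evaluations. Davis et al. obtain convergence rates on unbounded spaces, but they require exact evaluations, a deterministic bound on the surrogate error and a tail correction in the acceptance probability.

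## Appendix A. Theorems 1, 2 and 3: set up and proofs

We first show that a stability property implies ergodicity. We then verify that property for Theorem 2 and for each case of Theorem 1. Theorem 3 is proved last.

### A.1 General set up

For $x=(\theta,w)$ put $v=1\vee w$ and $h=\pi(\theta)(1\wedge w)$, so that $z=hv$. A star or a time subscript on such a function indicates its argument. Let $\bar q=\beta q+(1-\beta)q'$. Proposal densities written without arguments are evaluated at $(\theta^*|\theta)$.

We draw a weight at every iteration, whether or not it is used. The proposal $X_n^*$ then has conditional density $\bar q(\cdot|\theta_{n-1})$ with respect to $m$. We also draw the transfer decisions in advance, as a set $F\subseteq\mathbb N$ containing each $i$ independently with probability $p_i$. Let $\mathcal F_n$ be generated by $F$ and the first $n$ iterations. The event $\{i_n=i\}$ is independent of $F\cap(i,\infty)$. Every fixed-kernel iteration is expensive, so $i_n\to\infty$ almost surely.

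Given $\mathcal F_n$, the law of $X_{n+1}$ is $P_{\Gamma_n}(X_n,\cdot)$, where the accepted moves of $P_\gamma$ have $m$-density
$$g_\gamma(x,x^*)=\beta q\alpha+(1-\beta)q'\alpha_1\alpha_2.$$
Where the surrogate is positive at both points,
$$zq'\alpha_1\alpha_2=\big\{s_\gamma(\theta)q'(\theta^*|\theta)\wedge s_\gamma(\theta^*)q'(\theta|\theta^*)\big\}\Big\{\frac z{s_\gamma(\theta)}\wedge\frac{z^*}{s_\gamma(\theta^*)}\Big\}.$$
Hence $zg_\gamma$ is symmetric, and $P_\gamma$ is $\tilde\pi$-reversible. We always have
$$\beta q\alpha\le g_\gamma\le\bar q,\qquad\alpha\ge\alpha_{MH}\,(1\wedge w^*)/v,\tag{A.1}$$
and for Gaussian random walks
$$\beta q\,(1\wedge z^*/z)\le g_\gamma\le\bar q\,(1\wedge z^*/z).\tag{A.2}$$
Let $a(x)=\int q\alpha\,m(dx^*)$. Every $P_\gamma$ accepts a move from $x$ with probability at least $\beta a(x)$.

In Theorems 1 and 2 there are sets $C_j\uparrow\mathsf X$, numbers $\delta_j>0$ and probability measures $\nu_j$ such that
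$$q\alpha\,m(dx^*)\ge\delta_j\nu_j(dx^*)\qquad(x\in C_j).\tag{A.3}$$
Under Assumption 1, take $C_j=\{w\le j\}$ and use (A.1). For Gaussian random walks, take $C_j=\{|\theta|\le j,\ z\le j\}$ and use $\alpha\ge(1\wedge z^*)/(1\vee z)$. In particular, $a>0$ on $\mathsf X$.

Under Assumption 2, choose $M_0$ with $\mathbb E[\overline W;\overline W>M_0]\le1/4$. The weights have mean one, so $1\le\frac12+M_0Q_\theta(w\ge\frac12)+\frac14$. With $c_0=1/(4M_0)$ and $c_1=c_0/2$, it follows that
$$Q_\theta(w\ge1/2)\ge c_0,\qquad\int(1\wedge w)\,Q_\theta(dw)\ge c_1.\tag{A.4}$$

**Definition 1.** A run is *stable* if for every $\eta>0$ there is a finite measure $\mu$ on $\mathsf X$ such that $\mathbb P(X_n\in A)\le\eta+\mu(A)$ for all $n$ and all measurable $A$.

It suffices to check this for large $n$, since finitely many laws can be added to $\mu$. Stability gives $\mathbb Ef(X_n)\le\eta+\mu(f)$ for $0\le f\le1$. Integrating the proposal kernel gives a bound of the same form for $X_n^*$. Hence $\theta_n$, $\theta_n^*$ and $z_n^*$ are bounded in probability in a stable run.

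### A.2 Stability implies ergodicity

**Proposition 1.** *Assume (A.3), and that $\epsilon>0$ or $p_i\to0$. A stable run satisfies (1) and the mean-square law of large numbers for bounded functions.*

We need three lemmas. The first concerns trees chosen in advance.

**Lemma 1.** *Under (A.3) there are measurable $e_L:\mathsf X\to[0,1]$, tending pointwise to zero, such that $\|\delta_xP_{\gamma_0}\cdots P_{\gamma_{L-1}}-\tilde\pi\|\le e_L(x)$ for all trees $\gamma_0,\dots,\gamma_{L-1}$.*

**Proof.** First start from a probability measure $\mu_0\le K\tilde\pi$. By invariance, the law $\mu_l$ after $l$ steps obeys the same bound. The positive and negative parts of $\mu_l-\tilde\pi$ both have mass $\Delta_l=\|\mu_l-\tilde\pi\|$, and both give $C_j$ mass at least $\Delta_l-K\tilde\pi(C_j^c)$. By (A.3),
$$\Delta_{l+1}\le\Delta_l-\beta\delta_j\{\Delta_l-K\tilde\pi(C_j^c)\}.$$
Therefore $\Delta_l\le\psi_l(K):=\inf_j\{(1-\beta\delta_j)^l+K\tilde\pi(C_j^c)\}$, which tends to zero as $l\to\infty$.

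Now start from $x$. Consider the event that the first acceptance occurs within $R$ steps, at a point with $\bar q\le Rz^*$. It fails with probability at most
$$b_R(x)=(1-\beta a(x))^R+\frac1{\beta a(x)}\int\bar q\,\mathbf 1\{\bar q>Rz^*>0\}\,m(dx^*),$$
which tends to zero as $R\to\infty$. Restricted to this event, the law at time $R$ is at most $R^2\tilde\pi$, since each possible time of first acceptance contributes at most $R\tilde\pi$. The law at time $R$ is thus within $b_R(x)$ of a probability measure bounded by $(R^2+1)\tilde\pi$. Take $e_L=1\wedge\min_{R\le L}\{b_R+\psi_{L-R}(R^2+1)\}$. ∎

Let $\mathcal T_i$ be the tree obtained by inserting the first $i$ evaluations into the initial tree. Then $\Gamma_n=\mathcal T_j$, where $j$ is the largest element of $F\cup\{0\}$ not exceeding $i_n$. For bounded $B\subseteq\Theta$ put
$$d_B(\gamma,\gamma')=\inf\{\eta\ge0:e^{-\eta}s_\gamma\le s_{\gamma'}\le e^\eta s_\gamma\text{ on }B\}\in[0,\infty].$$
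This is symmetric and satisfies the triangle inequality.

**Lemma 2.** *Let $\epsilon>0$ and let the run be stable. For fixed $B$, $K$ and $l$, the maximum of $d_B(\mathcal T_j,\mathcal T_{i_n})$ over $i_n-K\le j\le i_{n+l}$ tends to zero in probability.*

**Proof.** The initial tree has at least $k$ points and no point is ever removed. The $k$ nearest neighbours of all points of $B$ therefore lie in a fixed bounded set $B'$. New points are at least $\epsilon$ from all earlier ones, so the number ever stored in $B'$ has a deterministic bound. After an almost surely finite time, the neighbours and averaging weights of every $\theta\in B$ stop changing.

Fix a stored point in $B'$, and let $T_n$ be its total in $\mathcal T_{i_n}$. This sequence is non-decreasing. If its limit is finite, then either it is identically zero or $T_n/T_{n-1}\to1$. On the event that its limit is infinite,
$$0\le T_n/T_{n-1}-1\le z_n^*/T_{n-1}\to0$$
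in probability, because $z_n^*$ is bounded in probability. The same argument applies to the count, whose increments are at most one. Hence $d_B(\mathcal T_{i_{n-1}},\mathcal T_{i_n})\to0$ in probability.

The triangle inequality gives the claim for the range $i_{n-K'}\le j\le i_{n+l}$, for any fixed $K'$. Finally, $\mathbb P(i_n-i_{n-K'}<K)\le\mathbb P(\mathrm{Bin}(K',\beta)<K)$, which is small for large $K'$. ∎

A transfer after a long pause can change the surrogate substantially, so Lemma 2 does not give diminishing adaptation. Instead we predict the trees that will be used. Let $E_{n}=\{F\cap(i_n,i_n+l]\ne\emptyset\}$, and define the $\mathcal F_n$-measurable tree $\Gamma_{n,l}$ to be $\mathcal T_{i_n}$ on $E_n$ and $\Gamma_n$ otherwise.

**Lemma 3.** *Under the hypotheses of Proposition 1, in a stable run, $d_B(\Gamma_{n+l},\Gamma_{n,l})\to0$ in probability for each fixed $B$ and $l$.*

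**Proof.** Off $E_n$ the two trees are equal. If $p_i\to0$, then $\mathbb P(E_n)\le l\,\mathbb E\sup_{i>i_n}p_i\to0$ and we are done. So let $\epsilon>0$, and write $\Gamma_{n+l}=\mathcal T_{j_n}$, with $j_n$ the index of the latest transfer, or zero if there has been none. By Lemma 2 it suffices to prove
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(E_n,\ j_n<i_n-K)=0.\tag{A.5}$$
The event in (A.5) implies that $i_n$ belongs to
$$A=\{i:F\cap(i,i+l]\ne\emptyset,\ F\cap[i-K,i]=\emptyset\}.$$
Two elements of $A$ that differ by at least $l$ must differ by more than $K$. Any $K$ consecutive integers therefore contain at most $l$ elements of $A$.

Let $\mathcal S$ be generated by $F$ and the ordered outcomes of all expensive iterations, without their times. A cheap iteration changes nothing, and transfers are indexed by $i$. Consequently, given $\mathcal S$, the numbers $G_i$ of cheap iterations following the $i$th expensive one ($i\ge0$) are independent and geometric:
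$$\mathbb P(G_i=r\mid\mathcal S)=(1-\rho_i)\rho_i^r,\qquad\rho_i\le1-\beta,$$
with $\mathcal S$-measurable $\rho_i$.

On $\{\sum\rho_i<\infty\}$ there are almost surely finitely many cheap iterations. Eventually $i_{n+l}=i_n+l$, and then $E_n$ implies $j_n>i_n$. This event contributes nothing to (A.5).

On $\{\sum\rho_i=\infty\}$ we argue conditionally on $\mathcal S$. The generating function of $G_i$ is $t\mapsto\exp\{\sum_{r\ge1}\rho_i^r(t^r-1)/r\}$, so $G_i$ is distributed as a Poisson$(\rho_i)$ variable plus an independent one. The time $\sigma_j=j+\sum_{i<j}G_i$ of the $j$th expensive iteration thus has an independent Poisson summand whose mean tends to infinity. It follows that
$$\eta_j:=\|\mathcal L(\sigma_j\mid\mathcal S)-\mathcal L(\sigma_j+1\mid\mathcal S)\|\to0.$$
When $\sigma_j\le n$, the count $i_n$ is a function of $n-\sigma_j$ and $(G_i)_{i\ge j}$, and the latter sequence is independent of $\sigma_j$. Hence $u_n=\mathbb P(i_n\in A\mid\mathcal S)$ satisfies
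$$|u_{n+1}-u_n|\le\eta_j+2\,\mathbb P(\sigma_j>n\mid\mathcal S),$$
and so $u_{n+1}-u_n\to0$.

During $K$ consecutive iterations the count stays among the $K$ integers beginning at its initial value. At most $l$ of these lie in $A$, and by lack of memory the expected time spent at each is at most $1/\beta$. Thus $u_n+\dots+u_{n+K-1}\le l/\beta$. Combining the two facts gives $\limsup u_n\le l/(\beta K)$, and (A.5) follows from the reverse Fatou lemma. ∎

**Proof of Proposition 1.** The map $t\mapsto1\wedge e^t$ is 1-Lipschitz. For $\theta,\theta^*\in B$, replacing $\gamma$ by $\gamma'$ therefore changes $\alpha_1\alpha_2$ by at most $4d_B(\gamma,\gamma')$. Hence
$$\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|\le\{1\wedge4d_B(\gamma,\gamma')\}+\mathbf 1\{\theta\notin B\}+\int_{B^c}\bar q\,d\theta^*.$$
Put $D_{n,l}=\|P_{\Gamma_{n+l}}(X_{n+l},\cdot)-P_{\Gamma_{n,l}}(X_{n+l},\cdot)\|$. Lemma 3, with $B$ chosen large by stability, gives $\mathbb ED_{n,l}\to0$ for each $l$.

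For $0\le f\le1$ let $f_l=P_{\Gamma_{n,l}}\cdots P_{\Gamma_{n,L-1}}f$ and $f_L=f$. These functions are determined by $\mathcal F_n$, so
$$\big|\mathbb E[f_{l+1}(X_{n+l+1})\mid\mathcal F_{n+l}]-f_l(X_{n+l})\big|\le D_{n,l}.$$
Summing over $l$ and applying Lemma 1 to $f_0$ gives
$$\mathbb E\big|\mathbb E[f(X_{n+L})\mid\mathcal F_n]-\tilde\pi(f)\big|\le\mathbb Ee_L(X_n)+\sum_{l<L}\mathbb ED_{n,l}.\tag{A.6}$$
By stability and dominated convergence, $\sup_n\mathbb Ee_L(X_n)\to0$ as $L\to\infty$. The right side of (A.6) does not involve $f$, so (1) follows on letting $n\to\infty$ and then $L\to\infty$.

With $\bar f=f-\tilde\pi(f)$, the right side of (A.6) also bounds $|\mathbb E\bar f(X_j)\bar f(X_{n+L})|$ for every $j\le n$. Expanding the square of the sample average gives the law of large numbers. ∎

### A.3 Proof of Theorem 2

Clearly (1) implies boundedness in probability. For the converse, decompose according to the last acceptance up to time $n$. For $A\subseteq\mathsf X$,
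$$\mathbb P(X_n\in A)\le\mathbf 1_A(x_0)+\sum_{r=1}^n\mathbb E\big[\mathbf 1_A(X_r^*)\{1-\beta a(X_r^*)\}^{n-r}\big].\tag{A.7}$$
The conditional density of $X_r^*$ is at most $\|\bar q\|_\infty$, so the sum is at most $\beta^{-1}\|\bar q\|_\infty\int_Aa^{-1}dm$.

On $\{|\theta|\le R\}$ we have $a(x)\ge c_R/(1\vee z)$ for some $c_R>0$. Moreover, $\int_{|\theta|\le R}(1\vee z)\,dm$ is at most one plus the volume of the ball. The laws of $X_n$, restricted to $\{|\theta|\le R\}$, are therefore dominated by a single finite measure. If $(\theta_n)$ is bounded in probability then the run is stable, and Proposition 1 applies. ∎

### A.4 Proof of Theorem 1(a)

By Assumption 1 and (A.1), $q\alpha\ge a_0\tilde\nu(x^*)/v$ for some $a_0\in(0,1]$, where $\tilde\nu\propto\nu(\theta)(1\wedge w)$ is a probability density with respect to $m$. In particular, $a\ge a_0/v$.

Let $M\ge1\vee w_0$. The function $w\mapsto\mathbf 1\{w>M\}(1-\beta a_0/w)^r$ is non-decreasing. Applying Assumption 2 in (A.7) and summing the geometric series gives
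$$\sup_n\mathbb P(w_n>M)\le\eta_M:=\frac{\mathbb E[\overline W;\overline W>M]}{\beta a_0},$$
and $\eta_M\to0$ as $M\to\infty$.

We now use the usual splitting construction. With additional independent randomness, mark an accepted move from $x$ to $x^*$ with probability $\beta a_0\tilde\nu(x^*)/\{v\,g_\gamma(x,x^*)\}$. Given the past, iteration $r$ is marked with probability $\beta a_0/v_{r-1}$, and in that case $X_r$ has density $\tilde\nu$. If $u_l$ is the probability of no mark at iterations $n+1,\dots,n+l$, then
$$u_{l+1}\le u_l-(\beta a_0/M)(u_l-\eta_M).$$
Thus $u_L\le\eta_M+(1-\beta a_0/M)^L$.

Every $P_\gamma$ is dominated by the kernel $\overline P(x,dx^*)=\delta_x(dx^*)+\bar q\,m(dx^*)$ on $\mathsf X$, whose mass is at most two. Summing over the possible times of a mark,
$$\mathbb P(X_{n+L}\in A)\le\eta_M+(1-\beta a_0/M)^L+\sum_{l<L}(\tilde\nu m)\overline P^{\,l}(A).$$
Choosing $M$ and then $L$ large proves stability, and Proposition 1 applies. ∎

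### A.5 Excursions

Assume now Assumptions 2 and 3. The acceptance rate of $P$ at $\theta$ is at most $\|q\|_\infty/\pi(\theta)$, so $\pi$ is bounded. By (A.1) and (A.4), $a\ge a_0/v$, where now $a_0=c_1a_1$. Fix $M\ge1$ such that
$$\mathbb E[\overline W;\overline W>M]\le\beta a_0/8.$$
Call time $j$ *good* if $w_j\le M$. For $C\subseteq\mathsf X$ let
$$E_{r,t}=\{X_r\in C,\ X_{r+1}\notin C,\dots,X_{r+t}\notin C\},$$
and let $H_{r,t}$ be the event that at least half of the times $r+1,\dots,r+t$ are good.

**Lemma 4.** *Suppose that $x_0\in C$, that $\theta$ is bounded on $C$, and that*
$$\sum_{t\ge1}\sup_r\mathbb P(E_{r,t}\cap H_{r,t})<\infty.\tag{A.8}$$
*Then $(\theta_n)$ is bounded in probability.*

**Proof.** Fix $n$ and a power of two $T$, and let $I=\{j\ge1:n-T<j\le n\}$. For $j\in I$ put $y_j=w_j^*\mathbf 1\{M<w_j^*\le T\}$. Put $\phi_j=w_j$ if $M<w_j\le T$ and the state $X_j$ was accepted at an iteration in $I$, and $\phi_j=0$ otherwise. Let $Z$ count the $j\in I$ with $\phi_j>0$.

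An excursion from $C$ begins with an acceptance. So if $E_{n-t,t}\setminus H_{n-t,t}$ occurs for some $t\in(T/2,T]$, then either $Z>T/4$, or $w_j^*>T$ for some $j\in I$. The second alternative has probability at most
$$T\,\mathbb P(\overline W>T)\le\omega_T:=\mathbb E(\overline W\wedge T)^2/T.$$

Let $A_{j+1}$ indicate an acceptance at iteration $j+1$, and put $\hat A_j=\mathbb E[A_{j+1}\mid\mathcal F_j]\ge\beta a_0/v_j$. Each accepted state is left at most once, so
$$\sum_I\phi_jA_{j+1}\le\sum_Iy_j,\qquad\sum_I\phi_j^2A_{j+1}\le\sum_Iy_j^2.$$
Also $\mathbb E[y_j\mid\mathcal F_{j-1}]\le\beta a_0/8$. It follows that
$$\beta a_0Z\le\sum_I\phi_j\hat A_j\le\frac{\beta a_0T}8+\sum_I\big(y_j-\mathbb E[y_j\mid\mathcal F_{j-1}]\big)+\sum_I\phi_j(\hat A_j-A_{j+1}).$$
Each of the two martingale sums has second moment at most $\mathbb E\sum_Iy_j^2\le T^2\omega_T$. Chebyshev's inequality gives $\mathbb P(Z>T/4)\le256(\beta a_0)^{-2}\omega_T$.

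Summed over powers of two, $\sum_T(w\wedge T)^2/T\le4w$, so $\sum_T\omega_T<\infty$. Decomposing by the last visit to $C$, the probability of no visit during $(n-L,n]$ is at most
$$\sum_{t\ge L}\sup_r\mathbb P(E_{r,t}\cap H_{r,t})+\{1+256(\beta a_0)^{-2}\}\sum_{T\ge L}\omega_T.$$
This tends to zero as $L\to\infty$, uniformly in $n$. The proposed increments are independent and identically distributed, so the distance travelled in $L$ iterations is bounded in probability. The claim follows. ∎

By Lemma 4 and Theorem 2, cases (b) and (c) of Theorem 1 reduce to finding a suitable set $C$.

### A.6 Proof of Theorem 1(b)

Since $\pi$ is bounded, (2) implies $\pi(\theta)\to0$ as $|\theta|\to\infty$. Put
$$c_2=c_0\min(b,a_1/2),\qquad\zeta=\beta c_2/8,\qquad R=2^{1/\zeta}.$$
We claim that, for small enough $\underline h\in(0,h(x_0)]$,
$$\int q\,\mathbf 1\{h^*\ge Rh\}\,m(dx^*)\ge c_2\qquad\text{whenever }0<h<\underline h.\tag{A.9}$$
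For $\theta$ outside some ball, this follows from (2), applied with $2R$, and (A.4): if $\pi(\theta^*)\ge2R\pi(\theta)$ and $w^*\ge1/2$, then $h^*\ge Rh$. Inside that ball, $\int q\mathbf 1\{h^*>0\}\,dm\ge c_0a_1$. Furthermore, $\int q\mathbf 1\{0<h^*<R\underline h\}\,dm\to0$ as $\underline h\to0$, uniformly over the ball, by dominated convergence. This proves (A.9).

Take $C=\{h\ge\underline h\}$. It contains $x_0$, and $\theta$ is bounded on it. With $u=h^*/h$ we have $z^*/z=uv^*/v$ and
$$\frac{P_\gamma h^{-\zeta}}{h^{-\zeta}}-1=\int g_\gamma\,(u^{-\zeta}-1)\,m(dx^*).$$
On $\{u<1\}$, (A.2) gives $g_\gamma\le\bar q\,uv^*/v$, and $u^{1-\zeta}-u\le\zeta$ by the weighted arithmetic–geometric mean inequality. Since $\int\bar q\,v^*dm\le2$, this region contributes at most $2\zeta/v$. On $\{u\ge R\}$ we have $g_\gamma\ge\beta q/v$ and $u^{-\zeta}-1\le-1/2$. For $x\notin C$, this region contributes at most $-\beta c_2/(2v)=-4\zeta/v$. Elsewhere the integrand is non-positive. Thus, for every $\gamma$,
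$$P_\gamma h^{-\zeta}\le e^{-2\zeta/v}h^{-\zeta}\ \text{ off }C,\qquad P_\gamma h^{-\zeta}\le2\underline h^{-\zeta}\ \text{ on }C.$$
Successive conditioning yields
$$\mathbb E\Big[\mathbf 1_{E_{r,t}}\exp\Big(2\zeta\sum_{j=r+1}^{r+t}v_j^{-1}\Big)h_{r+t+1}^{-\zeta}\Big]\le2\underline h^{-\zeta}.$$
Since $h\le\sup\pi$, we obtain $\mathbb P(E_{r,t}\cap H_{r,t})\le2(\sup\pi/\underline h)^\zeta e^{-\zeta t/M}$, which gives (A.8). ∎

### A.7 Proof of Theorem 1(c)

Enlarge $B$ if necessary, and choose $\underline z>0$ so that
$$C=\{x:\theta\in B,\ z\ge\underline z\}$$
contains $x_0$ and has $m(C)>0$. Let $D=\mathsf X\setminus C$. Inner products and $\|\cdot\|_2$ refer to $L^2(\tilde\pi)$. No constant below depends on the tree.

**Lemma 5.** *There is $c_3\in(0,\beta a_0]$ such that, with $\Lambda(x)=c_3\lambda(\theta)/v$, the operator $U_\gamma=\mathbf 1_De^{\Lambda/2}P_\gamma e^{\Lambda/2}\mathbf 1_D$ has norm at most one for every $\gamma$.*

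**Proof.** Let $f\in L^2(\tilde\pi)$ vanish on $C$, and put
$$\mathcal E(f)=\langle f,(I-P_\gamma)f\rangle=\tfrac12\iint(f-f^*)^2\,zg_\gamma\,dm\,dm.$$
If $x\in D$, $\theta\in B$ and $x^*\in C$, then $z^*\ge z$, so $g_\gamma\ge\beta\inf_{B\times B}q$. Hence, for some $c>0$,
$$\mathcal E(f)\ge c\int_{\theta\in B}f^2\,d\tilde\pi.\tag{A.10}$$

Let $\varpi(x)=(1\wedge w)/\int(1\wedge w')\,Q_\theta(dw')$. By (A.4), $1\wedge w\le\varpi\le(1\wedge w)/c_1$. By (A.2),
$$zg_\gamma\ge\beta c_1^2J,\qquad J:=q\,\{\pi(\theta)\wedge\pi(\theta^*)\}\,\varpi\varpi^*.$$
Integrate the elementary inequality
$$(f-f^*)^2\ge f^2(1-V^*/V)+(f^*)^2(1-V/V^*)$$
against the symmetric function $J$. All terms are integrable, since $PV/V\le1+b_0$ and $\pi\varpi\le z/c_1$. Using $\int\varpi\,dQ_\theta=1$, then (3) and $\pi\varpi\ge z/v$, we find
$$\frac{\mathcal E(f)}{\beta c_1^2}\ge\int f^2\pi\varpi\Big(1-\frac{PV}V\Big)dm\ge\int\frac\lambda vf^2\,d\tilde\pi-\frac{b_0}{c_1}\int_{\theta\in B}f^2\,d\tilde\pi.$$
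Together with (A.10), this gives $\mathcal E(f)\ge\int\Lambda f^2d\tilde\pi$ for small enough $c_3$. Thus $\langle f,P_\gamma f\rangle\le\int e^{-\Lambda}f^2d\tilde\pi$.

For any $u\in L^2(\tilde\pi)$, take $f=\mathbf 1_De^{\Lambda/2}|u|$ to obtain $|\langle u,U_\gamma u\rangle|\le\langle|u|,U_\gamma|u|\rangle\le\|u\|_2^2$. Since $U_\gamma$ is self-adjoint, the lemma follows. ∎

For a path $(x_0',\dots,x_\ell')$ in $\mathsf X$ define
$$\Phi(x_0',\dots,x_\ell')=\Big\{\prod_{j=1}^\ell\mathbf 1_D(x_j')e^{\Lambda(x_j')}\Big\}\Big(\frac{z_0'}{z_\ell'}\Big)^{1/2}(1+|\theta_\ell'-\theta_0'|)^{-d}.$$

**Lemma 6.** *There is $c_4\ge1$ such that a Markov chain $(Y_j)$ with any kernel $P_\gamma$ and any starting point $x\in\mathsf X$ satisfies $\mathbb E\,\Phi(Y_0,\dots,Y_\ell)\le c_4\ell$ for all $\ell\ge1$.*

**Proof.** We have $\Lambda\le\beta a\le1$. Each rejection before the first acceptance therefore contributes a factor of at most $(1-\beta a(x))e^{\Lambda(x)}\le1$. In particular, the path with no acceptance contributes at most one.

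Put $\varphi(x^*)=(z^*)^{-1/2}(1+|\theta^*-\theta|)^{-d}$. The paths whose first acceptance is at step $j$ contribute at most
$$z^{1/2}\Big\langle\frac{g_\gamma(x,\cdot)}{z(\cdot)},\ e^{\Lambda/2}U_\gamma^{\ell-j}\big(\mathbf 1_De^{\Lambda/2}\varphi\big)\Big\rangle\le e\,z^{1/2}\Big\|\frac{g_\gamma(x,\cdot)}{z(\cdot)}\Big\|_2\|\varphi\|_2,$$
by Lemma 5. From (A.2), $g_\gamma^2\le\bar q^{\,2}z^*/z$, so the square of the first norm is at most $\|\bar q\|_\infty/z$. The square of the second is at most $\int_{\mathbb R^d}(1+|y|)^{-2d}dy<\infty$. Summing over $j\le\ell$ completes the proof. ∎

We now verify (A.8). Fix $r$, $t$ and $t'\le t$. Let $r=\tau_0<\tau_1<\dots<\tau_N=r+t'$, where the intermediate times are the iterations at which transfers occur. These are stopping times, and iterations $\tau_{u-1}+1,\dots,\tau_u$ all use the tree $\Gamma_{\tau_{u-1}}$. Put $\ell_u=\tau_u-\tau_{u-1}$ and
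$$\xi_u=\frac{\Phi(X_{\tau_{u-1}},\dots,X_{\tau_u})}{2c_4\ell_u^3}\quad(u\le N),\qquad\xi_u=1\quad(u>N).$$
Up to $\tau_u$ the run coincides with a chain whose tree is frozen at $\tau_{u-1}$. Summing Lemma 6 over the possible values of $\ell_u$, and using $\sum_\ell1/(2\ell^2)<1$, shows that $\xi_u$ has conditional mean at most one given the past at $\tau_{u-1}$. Hence $\mathbb E\prod_u\xi_u\le1$.

By Markov's inequality and a union bound, outside an event of probability $t^{-2}$ the product is at most $t^3$ for every $t'\le t$. On $E_{r,t}$ we have $z_r\ge\underline z$, so taking logarithms gives
$$\sum_{j=r+1}^{r+t'}\Lambda(X_j)+\frac12\log\frac{\underline z}{z_{r+t'}}\le3\log t+\sum_{u=1}^N\big\{\log(2c_4)+(3+d)\log S_u\big\},\tag{A.11}$$
where
$$S_u=\sum_{j=\tau_{u-1}+1}^{\tau_u}(1+|\theta_j^*-\theta_{j-1}|)\ \ge\ \max\big(\ell_u,\,1+|\theta_{\tau_u}-\theta_{\tau_{u-1}}|\big).$$

Two further estimates hold simultaneously for all $t'\le t$. First, the proposed increments are independent draws from a Gaussian mixture. For some $c_5\ge1$, therefore, $\sum_uS_u\le c_5t$ outside an event of probability $e^{-t}$.

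Second, $N\le1+|F\cap(i_r,i_r+t]|$. Given $i_r$, this cardinality is a sum of independent Bernoulli variables with mean at most $\mu_t=\sum_{i\le t}\sup_{j\ge i}p_j$. Its exponential has mean at most $e^{2\mu_t}$. So, outside an event of probability $t^{-2}$,
$$N\le N_t:=t\wedge(1+2\mu_t+2\log t).$$

Put $\chi=1/(1+\kappa)$. By (4), $N_t=o(t)$ if $\kappa=0$, and $N_t=o(t^\chi/\log t)$ if $\kappa>0$. The logarithm is concave, and $y\mapsto y\log(ec_5t/y)$ increases on $(0,t]$. The right side of (A.11) is therefore at most a constant multiple of
$$\log t+N_t\log(ec_5t/N_t)=o(t^\chi).$$
This bound is deterministic and does not depend on $r$ or $t'$.

Suppose that $t$ is large and that $E_{r,t}\cap H_{r,t}$ occurs outside the three exceptional events. Since $\Lambda\ge0$, (A.11) gives $\log(1/z_j)\le t^\chi$ for all $r<j\le r+t$. At a good time $\pi(\theta_j)\ge z_j/M$ and $v_j\le M$. As $\kappa\chi=1-\chi$, there is $c>0$ such that at every good time
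$$\Lambda(X_j)\ge\frac{c_3\lambda_0}M(1+\log M+t^\chi)^{-\kappa}\ge c\,t^{\chi-1}.$$
Now apply (A.11) with $r+t'$ equal to the last good time in $(r,r+t]$. There $z_{r+t'}\le M\sup\pi$, so
$$\frac c2\,t^\chi+\frac12\log\frac{\underline z}{M\sup\pi}\le o(t^\chi),$$
which is impossible for large $t$. Hence $\sup_r\mathbb P(E_{r,t}\cap H_{r,t})\le2t^{-2}+e^{-t}$ for all large $t$. This proves (A.8) and completes the proof of Theorem 1. ∎

### A.8 Proof of Theorem 3

In this example the triples consisting of the kernel choice, $\theta_n^*$ and $w_n^*$ are independent and identically distributed. Call $[0,1/2]$ the left half and $(1/2,1]$ the right half, and put $y_n=\mathbb P(\theta_n>1/2)$.

*Moves to the left.* A state in the right half has $z=2$. It was stored when it was accepted, so its surrogate value is also $2$. Fixed-kernel proposals are uniform and always stored, so $\mathbb P(s_{\Gamma_n}(u)=1)\to1$ for almost every $u<1/2$. When $s_{\Gamma_n}(u)=1$, either kernel accepts a proposal from the right half to $u$ with probability $1/2$. Thus
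$$\mathbb P(\theta_n>1/2,\ \theta_{n+1}\le1/2)=y_n/4+o(1).$$

*Moves to the right.* Fix $u\in(1/2,1)$ not in the initial tree, and consider the event on which all of the following hold:

- exactly $k$ of the first $n-1$ proposals lie within $1/n$ of $u$;
- each of these comes from the fixed kernel and has weight zero;
- iteration $n$ is an accepted fixed-kernel move to a point in the left half.

The limit inferior of its probability is at least
$$c=e^{-2}\frac{2^k}{k!}\Big(\frac\beta2\Big)^k\frac\beta4=\frac{\beta^{k+1}}{4e^2k!}.$$
For large $n$, the event implies $\theta_n\le1/2$ and $s_{\Gamma_n}(u)=0$.

A move from left to right requires a proposal in the right half with weight $2$, which has probability $1/4$. The delayed-acceptance kernel rejects such a proposal if its surrogate value is zero. By Fatou's lemma,
$$\begin{aligned}\mathbb P(\theta_n\le\tfrac12,\ \theta_{n+1}>\tfrac12)&\le\frac{1-y_n}4-\frac{1-\beta}2\int_{1/2}^1\mathbb P\big(\theta_n\le\tfrac12,\ s_{\Gamma_n}(u)=0\big)\,du\\&\le\frac{1-y_n}4-\frac{(1-\beta)c}4+o(1).\end{aligned}$$
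Combining the two estimates gives $y_{n+1}\le y_n/2+\{1-(1-\beta)c\}/4+o(1)$. Hence $\limsup y_n\le\{1-(1-\beta)c\}/2$, which is the stated bound. ∎
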